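# The Price of Payment Caps in Bike Rebalancing with Location-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bike-sharing platform can pay riders to park where bikes are needed. Lv et al. (2020) require that no payment exceed the predicted revenue of its task, and assume that a rider has the same cost for every reachable location. We allow a separate private cost for every task. Suppose that task revenues range over $[1,R]$ and that the budget is large compared with $R^2$, though possibly binding. For every $R\ge e^2/4\approx1.85$, we prove that the best approximation ratio of a truthful mechanism tends, as the budget grows, to the root $\Gamma_R$ of

$$\big(e(1-1/\Gamma)\big)^{\Gamma}=R,$$

which lies between $1+\ln R$ and $1.59+\ln R$. For $R\ge18$, posted prices attain this ratio in real time, provided that a known number of riders arrive in random order. If the budget does not bind, both results hold for every $R\ge1$. Finally, in the original one-cost model with adversarial arrivals and a non-binding budget, we prove that the optimal ratio of a real-time mechanism is exactly 2, even with randomization. All lower bounds apply to mechanisms that are only truthful in expectation.

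## 1 Introduction

Shared bikes tend to accumulate far from the places where they are wanted. A platform can move them with trucks, or it can reward riders for ending their trips elsewhere. The second approach leads to a procurement auction, because only the rider knows what a detour costs her.

Lv et al. (2020) observed that demand prediction adds a constraint to this auction: no task should be paid more than its predicted revenue. Their mechanism TruPreTar respects this *payment cap* and a total budget. With a sufficient budget it is a 2-approximation, and they prove a lower bound of $\sqrt2$. With a tight budget they show that its revenue is about the budget or more, which does not bound the ratio. They leave real-time mechanisms to future work.

However, their riders have one private cost each, whether the parking lot is next to the destination or several streets away. Once costs depend on the location, a rider cares about which task she receives. The platform must then steer her toward valuable tasks, and the cap limits the money available for doing so.

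Earlier work does not determine what is possible here. Singer (2010) introduced budget feasible mechanisms, and Anari, Goel, and Nikzad (2014) found the optimal large-market ratio $e/(e-1)$ for additive values. Vaze (2017) and Charalampopoulos et al. (2025) treat random arrivals. These papers have one cost per seller. Assadi, Hsu, and Jabbari (2015) and Neogi, Pashkovich, and Swamy (2025) allow several costs per seller, but do not cap payments by task values. If every task is paid exactly its value, our problem becomes house allocation with weighted objects. Krysta et al. (2014) obtain the ratio $e/(e-1)$ there when the weights are on the agents instead.

In this paper we associate a number $\Gamma(\mathcal R)$ with each finite set $\mathcal R$ of task values (Definition 1). Our contributions are the following.

- **A lower bound.** For every $\mathcal R$, no mechanism that is truthful in expectation beats $\Gamma(\mathcal R)$, even if it sees all bids at once (Theorem 5).
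- **A matching mechanism.** A menu mechanism, *Rise*, attains $\Gamma(\mathcal R)$ under a sufficient budget (Theorem 2). In large markets, a sealed-bid variant approaches $\max\{2,\Gamma(\mathcal R)\}$ whether or not the budget binds (Theorem 3).
- **A real-time mechanism.** In large markets with a known number of users in random order, a posted-price variant approaches $\max\{4,\Gamma(\mathcal R)\}$ (Theorem 4). It needs neither bids nor an estimate of the optimum.
- **Adversarial arrivals.** In the model of Lv et al. with a sufficient budget, the greedy ratio 2 is optimal among truthful-in-expectation real-time mechanisms (Theorem 6). With known costs, $e/(e-1)$ would be achievable (Karp, Vazirani, and Vazirani 1990; Aggarwal et al. 2011).

The closest technical precedent is Ma and Simchi-Levi (2020), who study non-strategic online matching with several prices per item. Their tight guarantee is the same number $1/\Gamma(\mathcal R)$, and the stage lengths of Rise are their booking limits. Our analysis of Rise, like theirs and that of Krysta et al., uses the gain-sharing method of Devanur, Jain, and Kleinberg (2013). Their lower bound comes from uncertainty about future arrivals. Ours comes from incentives and holds offline.

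## 2 Model

There are a set $N$ of $n$ users and a set $T$ of tasks. Task $j$ has a public predicted revenue, or *value*, $r_j\in\mathcal R=\{v_1,\dots,v_m\}$. We scale money so that $1=v_1<\dots<v_m=R$, and put $v_0=0$. The platform has a budget $B$.

User $i$ has a private cost $c_{ij}\ge0$ for each task $j$ and bids $b_{ij}$. A task outside her range is represented by a cost above its value. The *one-cost model* of Lv et al. is the special case in which each user has a public set of reachable tasks and the same cost for all of them.

A mechanism outputs a matching $M$ and payments $p_i$. A user matched to $j$ has utility $p_i-c_{ij}$, and an unmatched user is paid nothing. We require the following.

- *Incentive Compatibility*: truthful bidding maximizes a user's utility whatever the others bid. Our mechanisms are *universally truthful*, meaning that this holds for every outcome of their coins. Our lower bounds assume it only in expectation over the coins.
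- *Individual Rationality*: $b_{ij}\le p_i\le r_j$ for all $(i,j)\in M$, in every outcome.
- *Budget Feasibility*: $\sum_i p_i\le B$ in every outcome.

The revenue is $r(M)=\sum_{(i,j)\in M}r_j$. The benchmark is the revenue achievable with known costs:

$$\mathrm{OPT}=\max\Big\{r(M):\ c_{ij}\le r_j\ \ \forall (i,j)\in M,\quad \sum_{(i,j)\in M}c_{ij}\le B\Big\}.$$

Under truthful bidding, the output of a mechanism is feasible for this program. Hence

$$\text{total payment}\ \le\ \text{revenue}\ \le\ \mathrm{OPT}. \tag{1}$$

A mechanism has *ratio* $\Gamma$ if its expected revenue is always at least $\mathrm{OPT}/\Gamma$.

A *real-time* mechanism knows $T$, $B$ and $n$, and decides irrevocably when each user arrives. Users do not control the arrival order. A *menu* is a set of free tasks with prices. A user facing a menu takes a task of maximum utility if that utility is nonnegative, with ties broken by a fixed order on tasks.

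### 2.1 Limitations of Existing Mechanisms

Consider one user and two tasks of values $1$ and $R>1$, with costs $0$ and $R-\frac12$. The budget is ample.

**Assigning valuable tasks first.** Suppose that the user always receives the most valuable task whose bid is within the cap. Her utility is then at most $\frac12$. By bidding $1$ for the first task and declaring the second unreachable, she obtains utility $1$. So this principle, on which TruPreTar is built, is no longer truthful.

**VCG and full menus.** Maximizing value minus cost selects the first task. So does offering both tasks at their values. Both rules are truthful, but they lose a factor $R$.

## 3 Mechanism Design of Rise

**Definition 1.** Let $\Delta_h=v_h-v_{h-1}$. Let $\rho=\rho(\mathcal R)$ be the solution in $(0,1)$ of

$$\prod_{h=1}^m\Big(1-\rho\,\frac{\Delta_h}{v_h}\Big)=\frac1e,$$

and let $\Gamma(\mathcal R)=1/\rho$. Put $s_h=v_h-\rho\Delta_h$ and $Y_h=\sum_{l\le h}\ln(v_l/s_l)$. *Stage* $h$ is the interval $[Y_{h-1},Y_h)$.

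The product decreases strictly from 1 to 0 as $\rho$ goes from 0 to 1, so $\rho$ is well defined. Moreover $Y_0=0$, $Y_m=1$ and $v_{h-1}<s_h<v_h$.

The idea of Rise is to steer users by withdrawing low-value tasks over time.

> **Algorithm 1: Rise, with budget $C$.**
> 1. Give each user $i$ an independent uniform time $y_i\in[0,1)$. Visit the users in increasing order of time.
> 2. If less than $R$ of the budget is left, stop. Otherwise, offer a user in stage $h$ every free task $j$ with $r_j\ge v_h$, at price $r_j$.

Under random arrivals, Rise runs in real time: draw $n$ uniform times, sort them, and hand them out in arrival order.

For example, if $\mathcal R=\{1,3\}$, then $\rho\approx0.466$ and $Y_1\approx0.628$. The user of Section 2.1 takes the first task if her time is below $Y_1$, and the second otherwise. The expected revenue is about $1.74$, against $\mathrm{OPT}=3$.

Rise pays the full value of each task, which is wasteful when the budget is tight. We give two variants that lower the prices. Both use an accuracy parameter $\delta\in(0,1/10]$.

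### 3.1 A Sealed-Bid Variant

Let $\hat r_j$ be $r_j$ rounded down to a power of $e^\delta$. For a number $K$, which will estimate OPT, define a mechanism $\mathcal M_K$ as follows.

- If $K\le2B$, run Rise with budget $B$, making each user's choice according to her bids.
- If $K>2B$, put $t=2B/K$. Among all matchings with $\hat r(M)\le K/2$, choose one of maximum weight $W=\sum_{(i,j)\in M}(t\hat r_j-b_{ij})$. For $(i,j)\in M$, pay $p_i=b_{ij}+W-W_{-i}$, where $W_{-i}$ is the same maximum without user $i$.

To choose $K$ truthfully, we use the consensus estimates of Goldberg and Hartline (2003) with the cross-checking of Ha and Hartline (2012). For $S\subseteq N$, let $\mathrm{LP}(S)$ be the value of the fractional relaxation of the benchmark program on the bids of $S$. Put $L(S)=\max\{B,\mathrm{LP}(S)\}$. We assume $n\ge2$, adding a dummy user if necessary.

> **Algorithm 2: SealedRise.**
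> 1. Draw $u$ uniformly from $[0,1)$. Let $K(S)$ be $L(S)$ rounded down to the grid $\{e^{\delta(z+u)}:z\in\mathbb Z\}$.
> 2. *Admit* user $i$ if $K(N\setminus\{i,k\})$ has the same value $K_i$ for all $k\ne i$.
> 3. Two admitted users $i,k$ have $K_i=K(N\setminus\{i,k\})=K_k$. Run $\mathcal M_K$ on all bids with this common value. Keep only the assignments and payments of admitted users.

### 3.2 A Real-Time Variant

Put $D=\delta^2B$ and $\gamma=(B-D)/n$. The mechanism releases an allowance $\gamma$ per arrival and raises its prices when it underspends, in the spirit of adaptive pacing (Balseiro and Gur 2019). When the prices would pass the cap, it switches to Rise.

We assume that $n$ is a multiple of 4 and $n\ge4/\delta^2$. This can be arranged by inserting, at random positions, dummy users who decline every offer.

> **Algorithm 3: PacedRise.**
> 1. Set $t_1=1/2$.
> 2. While $t_k\le1$, offer the $k$-th user every free task $j$ at price $t_kr_j$. Let $g_k$ be the value of the task she takes, or 0 if she declines. Set $t_{k+1}=t_k+(\gamma-t_kg_k)/D$.
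> 3. Let $\sigma$ be the first index with $t_\sigma>1$, or $n+1$ if there is none. Run Rise in real time on users $\sigma,\dots,n$, with the free tasks and the unspent budget.

## 4 Analysis of Rise and Its Variants

**Lemma 1.** *Rise is universally truthful, individually rational and budget feasible. So is PacedRise if $D\ge2R$. Moreover, if PacedRise switches after a fraction $y=(\sigma-1)/n$ of the users, its unspent budget is at least $(1-y)B+R$.*

*Proof.* Each user chooses from a menu that she cannot influence, and no price exceeds the value of its task. This gives truthfulness and individual rationality. Rise makes an offer only when it can afford any task.

In PacedRise, $t_{k+1}\ge t_k(1-R/D)>0$. The amount spent before step $k\le\sigma$ is $D/2+(k-1)\gamma-Dt_k$, which is less than $B$. At the switch we have $t_\sigma>1$, so this amount is at most $yB-D/2\le yB-R$. ∎

**Lemma 2.** *SealedRise is universally truthful, individually rational and budget feasible.*

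*Proof.* We first check $\mathcal M_K$ for fixed $K$. Lemma 1 covers $K\le2B$. For $K>2B$, it is a VCG mechanism over a range that does not depend on the bids, so it is truthful. For $(i,j)\in M$, deleting this pair from $M$ shows that

$$W-(t\hat r_j-b_{ij})\le W_{-i}\le W.$$

Therefore $b_{ij}\le p_i\le t\hat r_j\le r_j$, and the payments total at most $tK/2=B$.

Neither the admission of user $i$ nor $K_i$ depends on her bids, so SealedRise is truthful. Its outcome is part of the outcome of a single $\mathcal M_K$, which gives the other two properties. ∎

**Theorem 1.** *If $\delta^2B\ge2R$, all three mechanisms are universally truthful, individually rational and budget feasible. Rise and PacedRise run in polynomial time. SealedRise does so for fixed $R$ and $\delta$.*

*Proof.* Only the maximization in $\mathcal M_K$ remains to be discussed. There are at most $1+(\ln R)/\delta$ rounded values. Enumerate how many tasks of each rounded value are matched, and solve a minimum-cost flow problem for each choice. ∎

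## 5 Theoretical Guarantee on Revenue

### 5.1 Sufficient Budget

In the next two lemmas, Rise is run with an infinite budget.

**Lemma 3.** *Fix all times and a user $i$. At every moment, the set $F$ of free tasks and the set $F'$ of free tasks in the run without $i$ satisfy $F\subseteq F'$ and $|F'\setminus F|\le1$.*

*Proof.* The claim is clear up to and including the visit to $i$. Consider a later user. If in the run without $i$ she takes nothing or takes a task of $F$, she does the same in both runs. Otherwise she takes the unique task of $F'\setminus F$. Then the new $F'$ equals the old $F$, and $F$ loses at most one task. ∎

**Lemma 4.** *Let $Z$ be the revenue of Rise, and let $M^\circ$ be any matching with $c_{ij}\le r_j$ on all its pairs. Then $\mathbb E Z\ge\rho\, r(M^\circ)$. Moreover, for $0\le x\le\rho\,r(M^\circ)$,*

$$\mathbb E\min\{Z,x\}\ge x-R\sqrt x .$$

*Proof.* For $y$ in stage $h$, define $a(y)=s_he^{y-Y_{h-1}}\in[s_h,v_h)$. The function $a$ is increasing on $[0,1)$, and its integral over stage $h$ is $v_h-s_h=\rho\Delta_h$. Thus $A(y)=\int_0^y a$ satisfies

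$$A(Y_h)=\rho v_h,\qquad A(y)=a(y)-(1-\rho)v_h\quad\text{for $y$ in stage $h$}. \tag{2}$$

When a user takes task $j$ at time $y$, give her the share $a(y)$ and give the task the share $r_j-a(y)$. All shares are nonnegative and they sum to $Z$. It suffices to show that each pair $(i,j)\in M^\circ$ receives at least $\rho r_j$ in expectation. Let $r_j=v_h$, fix the times of the other users, and consider the run without $i$.

Suppose that $j$ is not taken in that run. Whenever $y_i<Y_h$, task $j$ is on the menu of $i$, so she takes some task. Her expected share is at least $A(Y_h)=\rho v_h$.

Suppose instead that $j$ is taken at a time $\theta$, necessarily in a stage $l\le h$. User $i$ takes some task whenever $y_i<\theta$, so her expected share is at least $A(\theta)$. By Lemma 3, task $j$ is taken by time $\theta$ for every $y_i$, so its share is at least $v_h-a(\theta)$. By (2), the two shares total at least $v_h-(1-\rho)v_l\ge\rho v_h$. This proves the first claim.

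For the second claim, let $\mu=\mathbb EZ$ and let $Z^{(i)}$ be the revenue without $i$. By Lemma 3, $|Z-Z^{(i)}|\le R$, and the difference is zero if $i$ is unmatched. At most $Z$ users are matched, since all values are at least 1. The times are independent and $Z^{(i)}$ does not depend on $y_i$. So the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) gives

$$\operatorname{Var}Z\le\sum_i\mathbb E\,(Z-Z^{(i)})^2\le R^2\mu.$$

For $0<x\le\mu$, it follows that

$$\mathbb E\min\{Z,x\}\ge\frac x\mu\,\mathbb E\min\{Z,\mu\}\ge\frac x\mu\,(\mu-R\sqrt\mu)\ge x-R\sqrt x.\qquad∎$$

With a finite budget $C$, Rise stops only after spending more than $C-R$. Its revenue equals its spending, so it earns at least $\min\{Z,C-R\}$.

**Theorem 2.** *If $B\ge\mathrm{OPT}+R$, Rise with budget $B$ has expected revenue at least $\rho\cdot\mathrm{OPT}$.*

*Proof.* By (1), it never stops early. Apply Lemma 4. ∎

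### 5.2 Tight or Sufficient Budget

**Assumption 1 (Large Market).** $B\ge R^2/\delta^9$.

This assumption does not restrict the ratio of $B$ to OPT. All constants hidden in $O(\cdot)$ below are absolute.

**Theorem 3.** *Under Assumption 1, SealedRise has expected revenue at least $\big(\min\{\rho,\frac12\}-O(\delta)\big)\mathrm{OPT}$.*

*Proof.* Write $L=L(N)\ge\mathrm{OPT}$ and $K=K(N)\in[e^{-\delta}L,L]$. Removing two users lowers $L$ by at most $2R$, and $L\ge B$. The interval $[L-2R,L]$ contains a grid point with probability $O(R/(\delta B))=O(\delta)$. Condition on the opposite event, which is independent of the times used by Rise. All users are then admitted, and $\mathcal M_K$ is run.

Suppose that $K\le2B$. If $\mathrm{OPT}\le B-R$, Theorem 2 applies. Otherwise, apply Lemma 4 with $x=\min\{\rho\,\mathrm{OPT},B-R\}$. Since $\mathrm{OPT}\le2e^\delta B$, we have $x\ge(\min\{\rho,\frac12\}-O(\delta))\mathrm{OPT}$. The error term is $R\sqrt x\le\delta B=O(\delta)\mathrm{OPT}$.

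Suppose that $K>2B$, so that $L=\mathrm{LP}(N)$. Let $M$ be the chosen matching. If $\hat r(M)>K/2-R$, we are done.

Otherwise, $M$ has maximum weight among *all* matchings. Indeed, if it did not, a single alternating path or cycle would improve it. This change matches at most one new task, so the improved matching would still be in the range.

The bipartite matching polytope is integral, so $W$ is at least the weight of the optimal LP solution. Hence $t\,\hat r(M)\ge W\ge te^{-\delta}L-B$. Dividing by $t$ gives

$$r(M)\ge e^{-\delta}L-K/2\ge\big(e^{-\delta}-\tfrac12\big)L.\qquad∎$$

For PacedRise we must show that the pacing phase earns enough to make up for the users it consumes. We must also show that it ends only when the remaining budget suffices for Rise.

**Theorem 4.** *Under Assumption 1 and a uniformly random arrival order, PacedRise has expected revenue at least $\big(\min\{\rho,\frac14\}-O(\delta)\big)\mathrm{OPT}$.*

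*Proof.* Write $V=\mathrm{OPT}$ and $\rho'=\min\{\rho,\frac14\}$. Note that $R\le R^2\le\delta^7D$. Fix an optimal matching. Let $w_i$ and $d_i$ be the value and cost of the pair containing user $i$, both zero if there is none.

Let $U_k$ be the set of users in positions $k,\dots,n$, let $Z_k$ be the revenue before step $k$, and let $y_k=(k-1)/n$. The optimal pairs whose user is in $U_k$ and whose task is still free have total value at least $w(U_k)-Z_k$. Given the history before the switch, the users of $U_\sigma$ arrive in uniformly random order, so Lemma 4 applies to them.

**Step 1: a small optimum.** Suppose that $V\le D$. By (1), at most $D$ is ever spent. So Rise never stops early, and $Dt_k\ge(k-1)\gamma-D/2$ for $k\le\sigma$. Hence $\sigma-1\le3D/(2\gamma)+1\le2\delta^2n$. By Lemma 4, the expected revenue is at least

$$\mathbb E\big[Z_\sigma+\rho\,(w(U_\sigma)-Z_\sigma)\big]\ge\rho\,\mathbb E\,w(U_\sigma)\ge\rho(1-2\delta^2)V.$$

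From now on, assume $V>D$.

**Step 2: concentration.** Let $\tau=\min\{\sigma,3n/4+1\}$. Let $\bar g_k$ be the expectation of $g_k$ given the history before step $k$. Consider the martingales

$$\frac{w(U_k)}{1-y_k},\qquad\frac{d(U_k)}{1-y_k},\qquad\sum_{l<\min\{k,\tau\}}(g_l-\bar g_l).$$

They start at $V$, at a number at most $B$, and at 0. At $k=3n/4+1$, each of the first two is $n$ times the mean of $n/4$ samples drawn without replacement. Their variances are therefore at most $4\sum w_i^2\le4RV$ and $4\sum d_i^2\le4RB$. The third has variance at most $\mathbb E\sum g_l^2\le RV$, by (1).

Apply Kolmogorov's maximal inequality. With probability $1-O(R/(\delta^6D))=1-O(\delta)$, for all $k\le\tau$ the three martingales stay within $\delta^3V$, $\delta^3B$ and $\delta^3V$ of their initial values. Fix a history before step $\tau$ with this property.

**Step 3: two inequalities.** Suppose that user $i$ arrives at step $k<\tau$ and her optimal task is free. Her utility is at least $t_kw_i-d_i$, so $g_k\ge w_i-d_i/t_k$. Averaging over $U_k$ gives

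$$n\bar g_k\ge\frac{w(U_k)-Z_k-d(U_k)/t_k}{1-y_k}.$$

By Step 2, and by $\bar g_k\ge0$ in the case $B/t_k>V$,

$$n\bar g_k\ge V-\frac{Z_k}{1-y_k}-\min\Big\{V,\frac B{t_k}\Big\}-2\delta^3V.$$

Summing and using the third martingale, we obtain for every $l\le\tau$

$$Z_\tau-Z_l\ge\frac1n\sum_{k=l}^{\tau-1}\Big(V-\frac{Z_k}{1-y_k}-\min\Big\{V,\frac B{t_k}\Big\}\Big)-4\delta^3V. \tag{3}$$

We claim that the pacing rule also gives

$$\frac1n\sum_{k=l}^{\tau-1}\min\Big\{V,\frac B{t_k}\Big\}\le Z_\tau-Z_l+O(\delta)V. \tag{4}$$

Assume $l<\tau$ and put $x_k=t_k+\delta B/V$. Considering the cases $t_k\ge B/V$ and $t_k<B/V$ shows that $\min\{V,B/t_k\}\le(1+\delta)B/x_k$. The update rule implies $x_{k+1}-\gamma/D\ge x_k(1-g_k/D)$. Hence

$$\frac{\gamma}{x_{k+1}}\le D\ln\frac{x_{k+1}}{x_{k+1}-\gamma/D}\le D\ln\frac{x_{k+1}}{x_k}+\frac{D}{D-R}\,g_k.$$

Sum over $l\le k\le\tau-2$. Since $t_{\tau-1}\le1$, the logarithmic terms total at most $D\ln(1+V/(\delta B))\le\delta V$. Now (4) follows, because $\gamma=(1-\delta^2)B/n$, $Z_\tau\le V$, and the term $k=l$ of (4) is at most $V/n$.

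**Step 4: revenue before the switch.** Let $\varphi(y)=\sqrt{1-y}-(1-y)$. This function is concave, with $\varphi(0)=0$, $\varphi(3/4)=1/4$, $\varphi'\le\frac12$, and

$$1-\frac{\varphi(y)}{1-y}=2\varphi'(y).$$

Suppose that $Z_\tau<\varphi(y_\tau)V$. Let $l-1$ be the last index $k<\tau$ with $Z_k\ge\varphi(y_k)V$. It exists because $k=1$ qualifies. By (3), (4) and concavity,

$$2(Z_\tau-Z_l)\ge\frac{2V}n\sum_{k=l}^{\tau-1}\varphi'(y_k)-O(\delta)V\ge2V\big(\varphi(y_\tau)-\varphi(y_l)\big)-O(\delta)V.$$

Also $Z_l\ge Z_{l-1}\ge(\varphi(y_l)-1/n)V$. So, whether or not the supposition holds,

$$Z_\tau\ge\big(\varphi(y_\tau)-O(\delta)\big)V\ge\big(y_\tau/3-O(\delta)\big)V, \tag{5}$$

where the last step uses concavity on $[0,3/4]$. If $y_\tau=3/4$, this already gives the required revenue. Otherwise $\tau=\sigma$, and we write $y=y_\sigma$.

**Step 5: revenue after the switch.** Let $l-1$ be the last index $k<\sigma$ with $t_k\le\frac12$. Since $\gamma\le D/4$, we have $t_l\le\frac34$, whereas $t_\sigma>1$. So during the $q=\sigma-l$ steps $l,\dots,\sigma-1$, the allowance $q\gamma$ exceeds the payments by more than $D/4$.

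This has two consequences. First, $q/n\ge\delta^2/4$. Second, since $t_k>\frac12$ in these steps, $Z_\sigma-Z_l\le2qB/n$. Inequality (3) now gives

$$\frac{2qB}n\ge\frac qn\Big(V-\frac{Z_\sigma}{1-y}-2B\Big)-4\delta^3V,$$

and therefore $(1-y)V-Z_\sigma\le4(1-y)B+16\delta V$.

Set $x=\rho'\max\{0,(1-y)V-Z_\sigma-16\delta V\}$. Then $x\le(1-y)B$, so by Lemma 1 the budget given to Rise is at least $x+R$. By Step 2, $x$ is also at most $\rho$ times the value of the optimal pairs still available. By Lemma 4, Rise earns at least $x-R\sqrt x\ge x-\delta V$ in expectation. The total revenue is thus at least

$$\rho'V+(1-\rho')Z_\sigma-\rho'yV-O(\delta)V$$

in expectation. By (5) and $(1-\rho')/3\ge\rho'$, this is at least $(\rho'-O(\delta))V$. The histories excluded in Step 2 cost a further $O(\delta)V$. ∎

### 5.3 A Matching Lower Bound

The cap bounds the information rent that a user can receive. The next lemma turns this into a bound on her allocation, by the envelope argument of Myerson (1981).

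**Lemma 5.** *Give each task a weight $\nu_j>0$, and let $\nu_{\min}$ be the smallest weight. Suppose that a user has costs*

$$c_j(\theta)=r_j-1+\theta\,\nu_j/\nu_{\min},$$

*where $\theta$ is uniform on $[0,1]$ and independent of the other users' costs. In any individually rational mechanism that is truthful in expectation, the expected weight assigned to her is at most $\nu_{\min}$.*

*Proof.* Let $X(\theta)$ be her expected assigned weight and $u(\theta)$ her expected utility. Truthfulness gives

$$u(\theta)\ge u(\theta')+(\theta'-\theta)X(\theta')/\nu_{\min}\qquad\text{for all }\theta,\theta'.$$

So $X$ is nonincreasing, and summing over finer and finer partitions yields $u(0)-u(1)=\int_0^1X/\nu_{\min}$. We have $u(1)\ge0$. We also have $u(0)\le1$, since $p\le r_j=c_j(0)+1$ whenever she receives task $j$. ∎

**Theorem 5.** *For every $\mathcal R$ and $\varepsilon>0$, there are $n$ and a task set with values in $\mathcal R$ such that the following holds for every $B\ge nR$. Every individually rational mechanism that is truthful in expectation has expected revenue at most $(\rho+\varepsilon)\mathrm{OPT}$ on some cost profile with $\mathrm{OPT}>0$.*

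*Proof.* In each of the disjoint intervals $[s_h,v_h]$, choose a fine grid containing both endpoints. List all grid points as $\nu_1<\dots<\nu_L$, and put $\nu_{L+1}=\infty$. For $\nu_l\in[s_h,v_h]$, write $v(l)=v_h$. Define probabilities

$$\pi_l=\frac{\nu_1}{\nu_l}-\frac{\nu_1}{\nu_{l+1}},$$

and let $\bar v=\sum_l\pi_lv(l)$ and $\bar\nu=\sum_l\pi_l\nu_l$.

Location $l$ has $\lceil n\pi_l\rceil$ tasks of value $v(l)$ and weight $\nu_l$. The $n$ users draw their costs independently as in Lemma 5.

A user's cost at location $l$ is within the cap exactly when $\theta\le\nu_1/\nu_l$. So $l$ is her last such location with probability $\pi_l$. Sending users to these locations, as far as tasks are available, gives $\mathbb E\,\mathrm{OPT}\ge n\bar v-o(n)$ by the law of large numbers. Also $\mathrm{OPT}>0$ always.

Split the value of each matched task into its weight and a nonnegative remainder. By Lemma 5, the weights contribute at most $n\nu_1$ in expectation. Each task is matched at most once, so the remainders contribute at most $n(\bar v-\bar\nu)+LR$. The expected revenue is therefore at most

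$$n(\nu_1+\bar v-\bar\nu)+LR. \tag{6}$$

Under $\pi$, the event $v(l)\ge v_h$ has probability $\nu_1/s_h$. Hence $\bar v=\nu_1\sum_h\Delta_h/s_h$. Furthermore,

$$\frac{\bar\nu}{\nu_1}=1+\sum_{l<L}\Big(1-\frac{\nu_l}{\nu_{l+1}}\Big).$$

As the grids become finer, the terms within the intervals tend in total to $\sum_h\ln(v_h/s_h)=1$. For $h\ge2$, the gap from $v_{h-1}$ to $s_h$ contributes $(1-\rho)\Delta_h/s_h$. The leading 1 equals $(1-\rho)\Delta_1/s_1$.

Thus $\bar\nu\to\nu_1+(1-\rho)\bar v$, and the bracket in (6) tends to $\rho\bar v$. Choose the grids fine enough and then $n$ large enough. The claimed inequality holds on average over the profiles, and hence for one of them. ∎

**Corollary 1.** *Suppose that task values may be arbitrary numbers in $[1,R]$. Let $\Gamma_R>1$ solve $(e(1-1/\Gamma))^\Gamma=R$. Then*

$$1+\ln R\le\Gamma_R\le\frac e{e-1}+\ln R,$$

*and the following hold for both notions of truthfulness.*

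1. *On instances with $B\ge\mathrm{OPT}+R$, the optimal ratio is $\Gamma_R$ for every $R\ge1$. It is attained by posted prices under random arrivals.*
2. *If $R\ge e^2/4$, the optimal ratio over all instances with budget $B$ tends to $\Gamma_R$ as $B\to\infty$.*
3. *If $R\ge(3e/4)^4\approx17.3$, the limit in part 2 is attained by posted prices under random arrivals.*

*Proof.* The equation says that $\rho_R=1/\Gamma_R$ solves $\rho\ln R-\ln(1-\rho)=1$, whose left side increases in $\rho$. So $\rho_R\le1-1/e$, and

$$\Gamma_R-\ln R=\frac{-\ln(1-\rho_R)}{\rho_R}\in\Big[1,\frac e{e-1}\Big].$$

Let $\mathcal R$ consist of $1$, $R$ and the values in the instance. Definition 1 and the inequality $1-\rho+\rho x\ge x^\rho$ give

$$1=-\ln(1-\rho)-\sum_{h\ge2}\ln\Big(1-\rho+\rho\frac{v_{h-1}}{v_h}\Big)\le-\ln(1-\rho)+\rho\ln R.$$

Hence $\rho(\mathcal R)\ge\rho_R$. For geometric sets with $m\to\infty$, the slack in this inequality tends to zero, so $\rho(\mathcal R)\to\rho_R$.

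Finally, $\Gamma_R$ increases with $R$. It equals 2 at $R=e^2/4$ and 4 at $R=(3e/4)^4$. Apply Theorems 2–5, with $\delta=(R^2/B)^{1/9}$ in Theorems 3 and 4. ∎

### 5.4 Adversarial Arrivals

We now return to the one-cost model. A user's reachable set is revealed when she arrives, and the whole sequence is fixed in advance by an adversary. For comparison, Gamlath et al. (2019) showed that greedy is optimal when edges arrive one at a time. Feldman et al. (2022) prove a lower bound of 2 when the strategic agents wait for future items. Here each user appears once, with all her edges.

**Theorem 6.** *In the one-cost model with adversarial arrivals and $B\ge nR$, a deterministic truthful real-time mechanism has ratio 2. No individually rational real-time mechanism that is truthful in expectation has a smaller ratio, even if all values lie in an arbitrarily short interval $[1,1+\varepsilon]$.*

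*Proof.* For the upper bound, offer each user her most valuable free reachable task at its value. For each optimal pair $(i,j)$, either $j$ is matched or $i$ takes a task of value at least $r_j$. So OPT is at most twice the revenue.

**The instance.** Fix an odd $H=2k+1\ge3$, an integer $Q>H$, a multiple $J$ of $H!$, and a small $\eta>0$. There are $Q$ cohorts of $JH$ tasks each. The tasks of cohort $q$ have value $1+\eta(Q+H-q)$.

Independently for each cohort, draw a uniformly random chain $S_1\supset\dots\supset S_H$ of sets of its tasks, with $|S_h|=JH/h$. Call the $J$ tasks of $S_H$ *survivors*.

Users arrive in rounds $z=1,\dots,Q+H-2$. In round $z$, cohort $q$ has *age* $h=z-q+1$. Its value is then $\beta+\eta h$, where $\beta=1+\eta(Q+H-z-1)$.

Each round has $JH$ users. For every age $h\in\{1,\dots,H-1\}$ that is present, they can reach the set $S_h$ of the cohort of age $h$. Their costs are independent of each other and of the chains. They take the values $\beta+\eta h$ for $1\le h\le H-1$, with

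$$F_h:=\Pr[c\le\beta+\eta h]=\frac1{H-h}.$$

Put $F_0=0$ and $f_h=F_h-F_{h-1}$. After the last round, one zero-cost user arrives for each survivor and can reach only that task.

**The mechanism.** Consider a user in one of the rounds. Given everything the mechanism has seen, a reachable task $j$ of age $h$ is a non-survivor with probability $1-h/H$. If she receives it for payment $p$, the cap gives

$$1-\frac hH=\frac{\beta+\eta H-r_j}{\eta H}\le\frac{\beta+\eta H-p}{\eta H}.$$

Let $x_h$ and $u_h$ be her matching probability and expected utility when her cost is $\beta+\eta h$. Truthfulness gives $u_h\ge u_{h+1}+\eta x_{h+1}$, and $u_{H-1}\ge0$. So $u_h\ge\eta\sum_{l>h}x_l$. The probability that she is matched to a non-survivor is therefore at most

$$\frac1{\eta H}\sum_hf_h\big(\eta(H-h)x_h-u_h\big)\le\frac1H\sum_hx_h\big((H-h)f_h-F_{h-1}\big)=\frac{x_1}H\le\frac1H.$$

The equality holds because $(H-h)f_h=F_{h-1}$ for $h\ge2$.

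Each round thus matches at most $J$ non-survivors in expectation. There are $QJ$ survivors, so the expected size of the matching is at most $(2Q+H)J$.

**The optimum.** In $Q-H+2$ of the rounds, all ages $1,\dots,H-1$ are present. In each such round, match users of cost $\beta+\eta h$ to tasks of $S_h\setminus S_{h+1}$ in the cohort of age $h$. These task sets are disjoint across rounds and contain no survivors. As $J\to\infty$, the expected number of pairs per round is

$$JH\sum_{h=1}^{H-1}\min\Big\{f_h,\frac1{h(h+1)}\Big\}-o(J).$$

We have $f_1=1/(2k)$, and $f_h=1/((H-h)(H-h+1))$ for $h\ge2$. So the minimum is the first term for $h\le k$ and the second term for $h>k$. The sum equals $\frac2{k+1}-\frac1H$, which gives $(3-\frac2{k+1})J-o(J)$ pairs per round. The final users add $QJ$ pairs.

Choose $k$, then $Q$, then $J$ large, and make $\eta(Q+H)$ small. The expected optimum is then at least $(4-o(1))QJ$, while the expected revenue is at most $(2+o(1))QJ$. Hence some fixed sequence forces a ratio of at least $2-o(1)$. ∎

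**Practical Guideline.** A platform can compute its guarantee from its list of predicted revenues alone. For values in $[1,2]$, $[1,20]$ and $[1,100]$, the optimal large-market ratios are about $2.06$, $4.14$ and $5.70$. In the last two cases, if a known number of users arrive in random order, collecting bids cannot improve on the limiting worst-case guarantee of posted prices.

## 6 Conclusion and Future Work

We have determined the optimal ratio for truthful rebalancing with payment caps and location-dependent costs in two regimes. The first is every value set under a sufficient budget. The second is every value set with $\Gamma(\mathcal R)\ge2$ in large markets, where the budget may bind. We have also shown that greedy is optimal for the one-cost model under adversarial arrivals and a sufficient budget.

Two cases with a binding budget remain open. When $\Gamma(\mathcal R)<2$, our results place the optimal large-market ratio only in $[\Gamma(\mathcal R),2]$. When $\Gamma(\mathcal R)<4$, we do not know whether real-time mechanisms can match sealed-bid ones.
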